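# Singly Exponential Bounds on the Length of One Sequential Pattern That Screens an Entire Burst

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data screening deletes from a packet log every packet that takes part in a match of a sequential pattern. We ask how long one wildcard-free pattern must be, in the worst case, to delete an entire burst, that is, a log with distinct time stamps whose duration is at most the permitted time delay. For $k$ distinct events the answer is the maximum length $\gamma(k)$ of a word on $k$ letters with no shorter subsequence cover. It was known to lie between $\Omega(2^k)$ and $2^{O(k\log k)}$. We construct examples with $\gamma(k)=\Omega(2.188^k)$, and we prove $\gamma(k)<12^k$. Thus the examples are optimal up to the base of the exponential. We also show that $\gamma(k)^{1/k}$ converges, and that a pattern of length less than $12^k$ can be found in time polynomial in the size of the burst.**

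***Index Terms*—data screening, sequential pattern, cover rate, subsequence cover, lower bound.**

## I. Introduction

Much of the traffic recorded by a darknet monitor is repetitive, and it hides the packets that an analyst wants to see. Tsuruta, Shoudai and Takeuchi [1] proposed to remove such traffic with *event delay sequences* (ED sequences). They measure a pattern by its *cover rate*, the fraction of packets that belong to at least one of its matches. They proved that it is NP-complete to decide whether $K$ patterns of length 3 can reach a given cover rate. In their experiments, patterns of length 3 with wildcards removed about 36% of the packets.

Longer patterns can describe more of a log, and the extreme case is a single pattern with cover rate 1. Suppose that the events $a,b,a,c,b,c$ arrive in this order within half a second. The pattern

$$a\xrightarrow{0.5}b\xrightarrow{0.5}c$$

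matches packets $1,2,4$ and packets $3,5,6$, so it removes all six. For the events $a,b,a,c,a,b,a$, no pattern shorter than the log has cover rate 1. Our purpose is to find how long such a log can be when it has $k$ distinct events.

Without time stamps, this is a question about the *subsequence covers* of Charalampopoulos, Pissis, Radoszewski, Rytter, Waleń and Zuba [2], whose paper is the closest earlier work. They write $\gamma(k)$ for the maximum length of a word on $k$ letters with no shorter subsequence cover. They showed that $\gamma(1),\ldots,\gamma(4)$ are $1,3,8,19$, the last by computer, and that

$$5\cdot2^{k-2}-1\le\gamma(k)<2^{k-1}k!\qquad(k\ge4).$$

To our knowledge, neither order of growth has been improved. The lower bound doubles a word with each new letter. The upper bound uses a cover made of the first and last occurrences of the letters, and loses a factor of about $2k$ with each new letter. We show that neither $2^k$ nor $2^{\Theta(k\log k)}$ is the true order.

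In this paper, we first give a recursive construction with growth rate $2.188\ldots$. It expands the four-letter word of length 19 found in [2], and its proof also verifies that word without a computer. Next we prove $\gamma(k)<12^k$, by building a cover gradually through factors with larger and larger alphabets. Finally we give a polynomial-time algorithm attaining this bound, and determine the memory needed to compute a covering pattern deterministically in one pass, up to a factor $2^{o(k)}$.

## II. Preliminaries

An *incident* is a pair $(t,e)$ of a time and an event. An *incident database* $D$ is a finite nonempty set of incidents. Throughout, we assume that its times are distinct. We write $w(D)$ for the word that lists its events in time order.

**Definition 1 (ED sequences [1]):** An *ED sequence of length $r$* is a sequence $\pi=(a_1,\tau_1,\ldots,\tau_{r-1},a_r)$ of events $a_i$ and delays $0<\tau_i\le T_{\max}$. It *matches* incidents $(t_1,a_1),\ldots,(t_r,a_r)$ if $0<t_{i+1}-t_i\le\tau_i$ for all $i<r$. Its *cover rate* is the fraction of incidents of $D$ that belong to a match. We call $D$ a *burst* if its first and last times differ by at most $T_{\max}$.

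For a word $x$, let $\mathrm{alph}(x)$ be its set of letters and $\overline{x}$ its reversal. The empty word is $\varepsilon$. A *factor* consists of consecutive positions. We write $u\sqsubseteq x$ if $u$ is a subsequence of $x$.

**Definition 2 (Covers and primitive words [2]):** A word $u$ *covers* $w$ if every position of $w$ belongs to an occurrence of $u$ as a subsequence. A word is *primitive* (s-primitive in [2]) if no shorter word covers it. Let $\gamma(k)$ be the maximum length of a primitive word over $k$ letters. In particular, $\gamma(0)=0$.

Covering is transitive, so a shortest cover of any word is primitive. If an ED sequence has cover rate 1 for $D$, then its events form a cover of $w(D)$. For a burst the converse holds when all delays are set to $T_{\max}$. Hence $\gamma(k)$ is exactly the worst-case length of a shortest ED sequence with cover rate 1, over bursts with at most $k$ distinct events.

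We show the following theorem.

**Theorem 1:** Let $\lambda=2.188\ldots$ be the positive root of $x^4=3x^2+3x+2$. For every $k\ge1$,

$$\tfrac34\lambda^k-1\le\gamma(k)<12^k.$$

Moreover, $\rho=\lim_{k\to\infty}\gamma(k)^{1/k}$ exists, and $\lambda\le\rho\le12$.

Both bounds use the next notion. Non-nesting systems of arcs are a standard tool for shuffle squares [3], [4]. Here an arc also accounts for the equal letters between its ends.

**Definition 3 (Shifts):** An *arc* of $f=f_1\cdots f_n$ is a pair $(p,q)$ with $p<q$ and $f_p=f_q$. It *starts* at $p$, *ends* at $q$, and *holds* every position $i$ with $p\le i\le q$ and $f_i=f_p$. A *shift* of $f$ is a set of arcs such that

(a) every position is held by an arc, and

(b) any two distinct arcs $(p,q)$ and $(p',q')$ satisfy $(p-p')(q-q')>0$.

If $f$ has a shift, then each of its letters occurs at least twice. An arc starts at the first occurrence of each letter, and an arc ends at the last. The following lemma reformulates the test by leftmost and rightmost occurrences in [2].

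**Lemma 1:** A word is primitive if and only if none of its nonempty factors has a shift.

*Proof:* Suppose that $w=xfy$ and that $f\ne\varepsilon$ has a shift $(p_1,q_1),\ldots,(p_m,q_m)$, listed in increasing order. Let $u=f_{p_1}\cdots f_{p_m}$. If the $j$-th arc holds $i$, then $p_1,\ldots,p_{j-1},i,q_{j+1},\ldots,q_m$ is an occurrence of $u$. Thus $u$ covers $f$. No arc starts at the last position of $f$, so $m<|f|$, and $xuy$ is a shorter cover of $w$.

Conversely, let $u$ cover $w$, with $m=|u|<|w|$. Let $p_1<\cdots<p_m$ and $q_1<\cdots<q_m$ be its leftmost and rightmost occurrences. For each position $i$ there is a $j$ with $u_j=w_i$ and $p_j\le i\le q_j$. Since $m<|w|$, some $j$ has $p_j<q_j$. Take a maximal interval $[j_0,j_1]$ of such indices. For $j<j_0$ we have $q_j\le q_{j_0-1}=p_{j_0-1}<p_{j_0}$. Similarly, $p_j>q_{j_1}$ for $j>j_1$. Therefore the arcs $(p_j,q_j)$ with $j_0\le j\le j_1$ form a shift of the factor from $p_{j_0}$ to $q_{j_1}$. ■

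## III. Long Primitive Words

In this section we write $N(k)=\gamma(k)+1$.

### A. A product construction

**Lemma 2:** Let $v=v_1\cdots v_m$ be a primitive word over $\Gamma$, and let $x_0,\ldots,x_m$ be primitive words, possibly empty, with no letter in $\Gamma$. Then $x_0v_1x_1\cdots v_mx_m$ is primitive. Consequently,

$$N(k+l)\ge N(k)N(l).$$

*Proof:* Suppose that a nonempty factor $f$ has a shift. Delete from $f$ all letters outside $\Gamma$, together with their arcs. This leaves a factor of $v$ with a shift, and that factor is empty by Lemma 1. Hence $f$ lies in some $x_i$, a contradiction. The inequality follows by taking all the words as long as possible. ■

Since $N(1)=2$, this includes the inequality $N(k+1)\ge2N(k)$ of [2]. In particular, a longest primitive word over an alphabet uses every letter of that alphabet.

### B. A construction with overlapping alphabets

We obtain a better rate by letting the blocks share letters with the separators.

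**Theorem 2:** For $k\ge4$,

$$N(k)\ge3N(k-2)+3N(k-3)+2N(k-4).$$

*Proof:* Let the alphabet be $\Delta\cup\{a,b,c,d\}$, where $|\Delta|=k-4$. For $1\le i\le8$, let the block $X_i$ be a longest primitive word over $\Delta\cup A_i$, where $A_i$ is as follows.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $A_i$ | $\{a,b\}$ | $\{a\}$ | $\{a,b\}$ | $\{c\}$ | $\{b,c\}$ | $\emptyset$ | $\{a\}$ | $\emptyset$ |

By exchanging two letters within a block if necessary, we arrange that

(i) in $X_3$ the first $b$ precedes the first $a$, and

(ii) in $X_5$ the last $c$ precedes the last $b$.

Let

$$W=X_1\,c_1\,X_2\,d_1\,X_3\,d_2\,X_4\,a_1\,X_5\,a_2\,X_6\,d_3\,X_7\,c_2\,X_8 .$$

The subscripts on $a,c,d$ only name the displayed positions. Since $|W|+1=\sum_i(|X_i|+1)$, it suffices to prove that $W$ is primitive. Suppose that a nonempty factor $f$ has a shift. Then $f$ does not lie within one block. Each comparison of two arcs below uses Definition 3(b).

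*Case 1: $f$ contains no $d$.* If $f$ lies in $X_1c_1X_2$ or $X_7c_2X_8$, it contains exactly one $c$, which is impossible. Otherwise $f$ lies in $X_4a_1X_5a_2X_6$ and contains an $a$. Then $(a_1,a_2)$ is in the shift. An arc of the letter $b$ lies strictly inside it, a contradiction.

*Case 2: $(d_1,d_3)$ is in the shift.* The last $b$ of $f$ is the last $b$ of $X_5$. The arc $\beta$ ending there ends before $d_3$, so it starts before $d_1$, and hence in $X_1$. Thus $c_1$ is the first $c$ of $f$. The arc starting at $c_1$ must end after $\beta$ ends and before $d_3$. By (ii), there is no $c$ in that range.

In the remaining cases, $f$ contains at least two $d$'s and $(d_1,d_3)$ is not in the shift. Then $f$ starts after $c_1$. Otherwise $(d_1,d_2)$ would be in the shift, and the arc starting at $c_1$ would end before $d_2$, although $X_2$ and $X_3$ contain no $c$.

*Case 3: $f$ contains $d_3$.* Then $(d_2,d_3)$ is in the shift. The first $c$ of $f$ is in $X_4$. The arc $\kappa$ starting there ends after $d_3$, and hence at $c_2$. So the last $a$ of $f$ is in $X_7$. The arc ending there ends between $d_3$ and $c_2$, so it starts between $d_2$ and the start of $\kappa$. But $X_4$ contains no $a$.

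*Case 4: $f$ does not contain $d_3$.* Then $(d_1,d_2)$ is in the shift. The first $b$ of $f$ is the first $b$ of $X_3$. The arc $\beta$ starting there ends after $d_2$, and hence in $X_5$. So the first $c$ of $f$ is in $X_4$. The arc $\kappa$ starting there ends after $\beta$, and hence also in $X_5$.

Let $\alpha$ be an arc holding $a_1$. It ends after $d_2$, so it starts after $d_1$. By (i), it starts after $\beta$. Therefore it ends after $\beta$, and hence at $a_2$. Now $\alpha$ ends after $\kappa$, so it starts after $\kappa$, which gives $\alpha=(a_1,a_2)$.

Finally, consider the arc ending at the last $b$ of $X_5$. By (ii), it ends after $\kappa$ and before $\alpha$. So it starts between the start of $\kappa$ and $a_1$. But $X_4$ contains no $b$. ■

For $k=4$ and $X_1=aba$, the word $W$ is $abacadbabdcabcbadac$, the example of [2]. With $\gamma(3)=8$, Theorem 2 gives $\gamma(5)\ge42$ and $\gamma(6)\ge94$. The previous bounds were 39 and 79.

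## IV. Covers of Singly Exponential Length

We find a shift in a long word by scanning it and keeping the unfinished arcs in a queue, as is done for shuffle squares in [3]. Removing $k$ letters in a prescribed order may take $k$ successive factors that each contain the whole alphabet. If we may choose the order, a constant number of suitable factors is enough. We therefore keep most of the queue in an order still to be chosen, and count the letters outside that part.

### A. Runs of a queue

**Definition 4 (Runs):** For words $Q,Q'$ and a letter $e$, we write $Q\xrightarrow{e}Q'$ if $e$ occurs in $QQ'$, and $Q=\alpha M$ and $Q'=M\beta$ for some word $M$ and some $\alpha,\beta\in\{\varepsilon,e\}$. Thus a step may remove $e$ from the front and may then append $e$. For a word $z$, we write $Q\xrightarrow{z}Q'$ if a sequence of steps reading $z$ leads from $Q$ to $Q'$.

If $\varepsilon\xrightarrow{f}\varepsilon$, then $f$ has a shift. Indeed, join the position of the $j$-th insertion to that of the $j$-th removal. These arcs satisfy Definition 3(b). They satisfy (a) because each letter read is in the queue just before or just after its step.

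The definition is symmetric: $Q\xrightarrow{z}Q'$ implies $\overline{Q'}\xrightarrow{\overline z}\overline Q$. We use two kinds of runs.

**(M1)** If $\mathrm{alph}(z)\subseteq\mathrm{alph}(Q)$, $u\sqsubseteq z$ and $v\sqsubseteq z$, then $uQ\xrightarrow{z}Qv$.

**(M2)** If $u\sqsubseteq z$, then $uPQ\xrightarrow{z}PQv$, where $v$ lists the letters of $\mathrm{alph}(z)\setminus\mathrm{alph}(Q)$ in order of first occurrence in $z$.

In both, we remove $u$ along an occurrence of $u$. In (M1) we append $v$ along an occurrence of $v$, and in (M2) we append each of its letters when it is first read. Every letter read belongs to $Q$ or has been appended by the end of its step.

**Definition 5 (Graded and mixed words):** Let $|\Sigma|=k$. A word $y$, which may contain letters outside $\Sigma$, is *graded over $\Sigma$* if it has disjoint factors $y_2,\ldots,y_k$, from left to right, such that $y_h$ misses at most $\lfloor h/2\rfloor$ letters of $\Sigma$. For $k\le1$ every word is graded.

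For $k\ge1$, a word $z$ is *mixed over $\Sigma$* if $\mathrm{alph}(z)=\Sigma$ and $z=z'z''$, where $z'$, $z''$ and their reversals are graded over $\Sigma$.

A word graded over $\Sigma$ is graded over every subset of $\Sigma$. The reversal of a mixed word is mixed.

**Lemma 3:** Let $|\Sigma|=k\ge1$ and $\mathrm{alph}(z)=\Sigma$, and let $x$ and $y$ be graded over $\Sigma$. Then $zx$ and $y$ have a common subsequence consisting of $k-1$ distinct letters of $\Sigma$.

*Proof:* Take the factors $x_h,y_h$ of Definition 5, and put $x_1=z$. For $h=k,k-1,\ldots,2$, choose a letter $e_h\in\Sigma$ that occurs in both $x_{h-1}$ and $y_h$ and has not yet been chosen. This is possible because $h$ letters remain, while the two factors together miss at most $\lfloor(h-1)/2\rfloor+\lfloor h/2\rfloor=h-1$. The required word is $e_2\cdots e_k$. ■

### B. Types and junctions

**Definition 6 (Types and lag):** The *types over $\Sigma$* of words $x\in\Sigma^*$ are the pairs derivable by the following rules. In (R3) and (R4), types and mixed words are over $\Sigma$.

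**(R1)** The empty word has type $(0,0)$ over the empty alphabet.

**(R2)** If a factor of $x$ has type $(i,j)$ over $\Sigma_0\subseteq\Sigma$, then $x$ has type $(i,\,j+|\Sigma\setminus\Sigma_0|)$ over $\Sigma$.

**(R3)** If $x$ has type $(i,j)$ with $i\ge1$, and $z$ is mixed, then $xz$ has type $(i-1,j)$.

**(R4)** If $x$ has type $(0,j)$, and $z_1,z_2,z_3$ are mixed, then $xz_1z_2z_3$ has type $(j,1)$.

Let $\mathrm{lag}_\Sigma(x)$ be the minimum of $i+j$ over the types of $x$ over $\Sigma$.

Every type satisfies $0\le i,j\le|\Sigma|$. By (R1) and (R2), $\mathrm{lag}_\Sigma(x)\le|\Sigma|$. If $f\in\Sigma_0^*$ is a factor of $x$ and $\Sigma_0\subseteq\Sigma$, then

$$\mathrm{lag}_\Sigma(x)\le\mathrm{lag}_{\Sigma_0}(f)+|\Sigma\setminus\Sigma_0|.\tag{1}$$

The next lemma gives the meaning of a type.

**Lemma 4:** Let $x$ have type $(i,j)$ over $\Sigma$. For every word $y$ graded over $\Sigma$, there are a suffix $x'$ of $x$ and words $u,\ell,v\in\Sigma^*$ such that

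$$\varepsilon\xrightarrow{x'}u\ell v,\qquad |u|\le i,\qquad \ell\sqsubseteq y,\qquad |v|+|\Sigma\setminus\mathrm{alph}(\ell v)|\le j .$$

*Proof:* Call $|v|+|\Sigma\setminus\mathrm{alph}(\ell v)|$ the *debt*. Reading a word over $\Sigma$ by (M2) with $Q=\ell v$, and counting the appended letters as part of $v$, leaves the debt unchanged. We use induction on the derivation of the type. The case (R1) is immediate.

For (R2), the word $y$ is also graded over $\Sigma_0$, so the hypothesis applies to the factor. Enlarging the alphabet adds $|\Sigma\setminus\Sigma_0|$ to the debt. We then read the rest of $x$ by (M2), removing nothing.

For (R3), we read $z$ by (M2) and remove the first letter of $u$, if there is one.

For (R4), write $z_3=z'z''$ as in Definition 5. Apply the hypothesis to $x$ with $z''$ in place of $y$, and then read $z_1$ by (M2), removing nothing. This gives a queue $\ell v$ with

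$$\ell\sqsubseteq z'',\qquad|v|\le j,\qquad\mathrm{alph}(\ell v)=\Sigma.$$

By Lemma 3, $z_2z'$ and $y$ have a common subsequence $\ell'$ consisting of $|\Sigma|-1$ distinct letters of $\Sigma$. Using (M1), and then (M2) with $P=v$ and $Q=\ell'$, we get

$$\ell v\xrightarrow{z_2z'}\ell v\ell'\xrightarrow{z''}v\ell'v',$$

where $|v'|+|\Sigma\setminus\mathrm{alph}(\ell'v')|=1$. The three words $v,\ell',v'$ satisfy the requirements for type $(j,1)$. ■

**Lemma 5:** Let $s\ge g\ge1$ be integers and let $\mathrm{lag}_\Sigma(x)\le s$. If $z$ is a concatenation of $s-g+4$ words mixed over $\Sigma$, then $\mathrm{lag}_\Sigma(xz)\le g$.

*Proof:* Take a type $(i,j)$ of $x$ with $i+j\le s$. If $j\le g$, apply (R3) $\min(i,s-g)$ times. If $j>g$, apply (R3) $i$ times, then (R4), and then (R3) another $j+1-g$ times. This gives type $(g-1,1)$ and uses $i+3+(j+1-g)\le s-g+4$ mixed words. In both cases, (R2) absorbs the unused words. ■

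**Definition 7 (Junctions):** A *junction* over a nonempty alphabet $\Sigma$ is a word $xz_1\cdots z_9\tilde x\in\Sigma^*$ in which every $z_h$ is mixed over $\Sigma$, and both $x$ and the reversal of $\tilde x$ have lag at most 3 over $\Sigma$. A word is *junction-free* if none of its factors is a junction over any alphabet.

Factors and reversals of junction-free words are junction-free.

**Lemma 6:** Every junction has a nonempty factor with a shift. Hence every primitive word is junction-free.

*Proof:* Write $z_5=z'z''$ as in Definition 5. Apply Lemma 4 to $x$ with $y=z''$, and read $z_1$ by (M2), removing nothing. For a suffix $x'$ of $x$ we obtain

$$\varepsilon\xrightarrow{x'z_1}u\ell v,\qquad |u|,|v|\le3,\qquad\ell\sqsubseteq z'',\qquad\mathrm{alph}(\ell v)=\Sigma.$$

Do the same with the reversals of $\tilde x$, $z'$ and $z_9$ in place of $x$, $z''$ and $z_1$, and reverse the resulting run. For a prefix $\tilde x'$ of $\tilde x$ we obtain

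$$\tilde v\tilde\ell\tilde u\xrightarrow{z_9\tilde x'}\varepsilon,\qquad|\tilde u|,|\tilde v|\le3,\qquad\tilde\ell\sqsubseteq z',\qquad\mathrm{alph}(\tilde v\tilde\ell)=\Sigma.$$

Every word over $\Sigma$ of length at most 3 is a subsequence of both $z_2z_3z_4$ and $z_6z_7z_8$. So four applications of (M1) connect the two runs:

$$u\ell v\xrightarrow{z_2z_3z_4}\ell v\tilde v\xrightarrow{z'}\ell v\tilde v\tilde\ell\xrightarrow{z''}v\tilde v\tilde\ell\xrightarrow{z_6z_7z_8}\tilde v\tilde\ell\tilde u .$$

The retained part of the queue contains $\ell v$ in the first two applications and $\tilde v\tilde\ell$ in the last two. Thus $x'z_1\cdots z_9\tilde x'$ has a shift. ■

### C. The length of junction-free words

**Theorem 3:** Let $|\Sigma|=k$, and let $x\in\Sigma^*$ be junction-free. Then

(a) $|x|<12^k$, and

(b) $|x|<12^k2^{-g}$ for every integer $g\ge1$ with $\mathrm{lag}_\Sigma(x)>g$.

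*Proof:* We prove both statements by induction on $k$. For $k\le1$, statement (b) is vacuous. Statement (a) is trivial for $k=0$, and holds for $k=1$ because nine equal letters form a junction. Let $k\ge2$, and put

$$M_s=6^{k-1}2^{k-s}\qquad(s\ge1).$$

*Claim.* Let $1\le s\le k$, and let $z\in\Sigma^*$ be junction-free with $|z|=M_s$. If $s=1$ or $\mathrm{lag}_\Sigma(z)>s$, then $z$ is mixed over $\Sigma$.

For $1\le t\le k$, define the integer

$$m_t=6^{k-t}2^{k-s}=12^{k-t}2^{t-s}.$$

Let $f$ be a factor of $z$ that misses at least $t$ letters of $\Sigma$. Then $f\in\Sigma_0^*$ for some $\Sigma_0\subseteq\Sigma$ of size $k-t$. If $t\ge s$, the induction hypothesis (a) gives $|f|<12^{k-t}\le m_t$. If $t<s$, then $\mathrm{lag}_{\Sigma_0}(f)>s-t$ by (1), and the induction hypothesis (b) gives $|f|<m_t$.

Hence every factor of $z$ of length $m_t$ misses at most $t-1$ letters. In particular, $\mathrm{alph}(z)=\Sigma$. Moreover, $M_s$ is even and

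$$\sum_{h=2}^km_{\lfloor h/2\rfloor+1}\le2M_s\sum_{t\ge2}6^{1-t}=\frac25M_s<\frac12M_s .$$

Each half of $z$, read in either direction, therefore has room for the factors required of a graded word. This proves the claim.

*Proof of (b).* Suppose that $\mathrm{lag}_\Sigma(x)>g$ and $|x|\ge12^k2^{-g}=6M_g$. For $h\ge0$, put $s_h=g+\max(0,h-4)$. Then

$$\sum_{h\ge0}M_{s_h}=4M_g+\sum_{s\ge g}M_s=6M_g.\tag{2}$$

We remove mixed words of lengths $M_{s_0},M_{s_1},\ldots$ from the right end of $x$. Suppose that $h\ge0$ words have been removed, leaving the prefix $x_h$. Then $\mathrm{lag}_\Sigma(x_h)>s_h$. This follows from (1) when $h\le4$, and from Lemma 5 when $h>4$. In particular, $s_h<k$.

By (2), $|x_h|\ge M_{s_h}$. The suffix of $x_h$ of length $M_{s_h}$ has lag greater than $s_h$ by (1), so it is mixed by the claim, and we can remove it. Thus the process never stops. This contradicts $s_h<k$ for large $h$.

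*Proof of (a).* Suppose that $|x|\ge12^k$. We have

$$12^k=\frac{12^k}{8}+9M_1+\frac{12^k}{8},$$

and $12^k/8$ is an integer. Cut a prefix of $x$ into eleven parts accordingly. The nine middle parts are mixed, by the claim with $s=1$. The first part and the reversal of the last have lag at most 3, by (b) with $g=3$. So this prefix is a junction, a contradiction. ■

*Proof of Theorem 1:* Lemma 6 and Theorem 3 give $\gamma(k)<12^k$. Since $\lambda<2.2$, we have $N(k)\ge2^k\ge\frac34\lambda^k$ for $0\le k\le3$. Theorem 2 extends $N(k)\ge\frac34\lambda^k$ to all $k$ by induction. Finally, $\log N(k)$ is superadditive by Lemma 2. By Fekete's lemma [5], $(\log N(k))/k$ converges to its supremum, which lies between $\log\lambda$ and $\log12$. ■

## V. Application to the Screening of Bursts

### A. Finding a pattern

An algorithm in [2] finds a cover of length at most $\gamma(k)$ for a word of length $n$ in time $O(n2^{\gamma(k)}\gamma(k))$, which is doubly exponential in $k$. If length less than $12^k$ is acceptable, polynomial time suffices.

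**Algorithm COVER_BURST;**
**Input:** a burst $D$ with $n$ incidents and $k$ distinct events;

1) Let $w:=w(D)$;
2) While $|w|\ge12^k$, find a junction in $w$, construct the shift of Lemma 6, and replace $w$ by the shorter cover of Lemma 1;
3) Output $w$ with all delays equal to $T_{\max}$.

**Theorem 4:** COVER_BURST outputs an ED sequence of length less than $12^k$ with cover rate 1 for $D$. Its running time is bounded by a polynomial in $n$ that does not depend on $k$.

*Proof:* A junction exists in each iteration by Theorem 3. Correctness follows from the transitivity of covering, and there are at most $n$ iterations.

If the loop is entered, the alphabet has $2^k\le n$ subsets. Gradedness can be tested greedily, by choosing $y_2,y_3,\ldots$ to end as early as possible. So mixed words can be recognized in polynomial time. There are polynomially many statements of the form "this factor of $w$ or $\overline w$ has type $(i,j)$ over $\Sigma_0$". We close them under (R1)–(R4), recording how each is first derived. We then find a junction by trying every alphabet and every choice of its twelve boundaries.

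Each rule has at most one type among its premises, so a recorded derivation is a chain of polynomial length. The proof of Lemma 4 invokes its induction hypothesis once per rule. Hence the runs of Lemmas 4 and 6 can be constructed in polynomial time. ■

### B. Memory for one pass

Online discovery of patterns is named as future work in [1]. Fix a set of $k\ge2$ events. Consider deterministic algorithms that read the events of a burst once, in time order, and only afterwards output one ED sequence with cover rate 1.

**Theorem 5:** Every such algorithm has at least $2^{\gamma(k-1)+1}$ memory states, and some such algorithm uses $O(\gamma(k)\log k)$ bits. The optimal memory is therefore $\rho^{k+o(k)}$ bits.

*Proof:* Take a longest primitive word over $k-1$ letters. At each of its $\gamma(k-1)+1$ boundaries, including the two ends, either insert the remaining letter once or insert nothing. The resulting words are distinct, and they are primitive by Lemma 2. Each is its own only cover, so they must lead to distinct memory states.

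For the upper bound, store a primitive cover $u$ of the prefix read so far. When $e$ arrives, $ue$ covers the new prefix. Replace it by a shortest cover of $ue$, found by trying all subsequences. This cover is primitive, and the search uses $O(\gamma(k)\log k)$ bits. At the end, output the stored word with all delays equal to $T_{\max}$. ■

## VI. Conclusions

We showed that the worst-case length of one ED sequence that screens an entire burst with $k$ distinct events is $\rho^{k+o(k)}$, for a constant $\rho$ with $2.188<\rho\le12$. No discovery algorithm can avoid exponential length for this task. For subsequence covers, the result replaces the factorial upper bound by a singly exponential one, and shows that the doubling construction is exponentially far from optimal.

We have not determined $\rho$. Since $\rho=\sup_k(\gamma(k)+1)^{1/k}$, any primitive word on $k$ letters of length greater than $\lambda^k-1$ would improve our lower bound. Our lower bound concerns one wildcard-free pattern and cover rate 1, and we make no such claim for several patterns or smaller cover rates.
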